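\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\End}{end}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{\textbf{Outer Limits of Subdifferentials of Convex Constraint Systems: A Characterization of the Possible Sets}}
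\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The calmness modulus of a convex constraint system is the reciprocal of the distance from the origin to a compact set, the outer limit of the subdifferentials of the supremum function at infeasible points. We determine which sets occur as this limit, for every prescribed nominal subdifferential and without any constraint qualification.

\noindent First, we give necessary and sufficient geometric conditions for arbitrary convex functions. Finite $\mathcal C^1$ systems and finite $\mathcal C^\infty$ systems produce exactly the polyhedral sets that satisfy them. Under the Slater condition, they reduce to the two known inclusions and closedness under outward dilation.

\noindent Second, we characterize the outer limits of finite analytic systems. They form a strictly smaller class, and all of them are produced by convex polynomials.
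\end{abstract}

\noindent\textbf{Keywords:} Calmness modulus, Outer limit of subdifferentials, End set, Convex analysis.
\medskip

\noindent\textbf{Mathematics Subject Classification (2020):} 49J52, 90C31, 90C25.

\section{Introduction}

Since Hoffman's work on linear inequalities \cite{Hoffman}, a basic task of stability theory has been to bound the distance to a feasible set by a multiple of the constraint violation. The best local multiple is the calmness modulus. For a convex system with supremum function $f$, one set $\partial^>f(\bar x)$ determines this modulus for all norms at once. It consists of the limits of subgradients taken at infeasible points. The closest work on this set is the following.
\begin{itemize}
\item C\'anovas, Hantoute, Parra and Toledo \cite{CHPT} show that it lies in the boundary of $\partial f(\bar x)$.
\item C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} compute it for polyhedral functions and bound it for maxima of $\mathcal C^1$ functions.
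\item Li, Meng and Yang \cite{LMY} and Eberhard, Roshchina and Sang \cite{ERS} show that it contains the end set of $\partial f(\bar x)$.
\item Camacho \cite{Camacho} proposes an exact description for $\mathcal C^2$ convex systems, in which Hessians select the index sets to be added to the end set.
\end{itemize}

In the example of \cite{Camacho}, that description produces a segment together with an isolated point. Can an outer limit have this shape? More generally, \emph{which sets are outer limits of subdifferentials of convex systems?} The particular shape turns out to be impossible, and we answer the general question for arbitrary convex, smooth, analytic and polynomial data.

Two restrictions appear beyond the known inclusions. One is a convexity property of the \emph{complement} of the outer limit, along half-spaces with a common boundary. The other concerns that common boundary, and it distinguishes $\mathcal C^\infty$ from analytic data. Realization problems for other subdifferential objects are studied in \cite{AFGM,DDT}. We know of no earlier one for the outer limit.

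Section~\ref{sec:prelim} fixes notation and recalls the known estimates. Section~\ref{sec:main} contains the two characterizations, Theorems~\ref{thm:smooth} and~\ref{thm:analytic}, their consequences for the calmness modulus, and examples. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $a\cdot x$ and $|x|$ for the Euclidean product and norm on $\R^n$, and $r_+=\max\{r,0\}$. The symbols $\intt$, $\ri$, $\bd$, $\cl$ and $\conv$ have their usual meanings, and $\intt_W$ is the interior relative to a subspace $W$. The convex cone generated by $X\cup\{0\}$ is $\cone X$. The normal cone to a convex set $S$ at $y$ is $N_S(y)$. The \emph{end set} of a compact convex set $P$ is
\[
\End P=\{v\in P:\lambda v\notin P\text{ for all }\lambda>1\}.
\]
A set is \emph{semilinear} if it is a finite Boolean combination of closed half-spaces. By Fourier--Motzkin elimination, this class is stable under linear images, sums and $X\mapsto(0,\infty)X$. A closed semilinear set is a finite union of polyhedra. Finite unions are allowed to be empty.

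A \emph{finite convex system} consists of convex functions $f_t\colon\R^n\to\R$, $t\in T=\{1,\dots,m\}$. Its feasible set mapping is
\[
\mathcal F(b)=\{x\in\R^n:f_t(x)\le b_t,\ t\in T\}.
\]
We translate the nominal pair to $(0,0)$ and assume that some constraint is active there. Thus the supremum function $f=\max_t f_t$ satisfies $f(0)=0$. The case $m=1$ covers every convex $f\colon\R^n\to\R$ with $f(0)=0$. Put $S=\{f\le0\}$.

Given a norm on $\R^n$, the calmness modulus $\clm\mathcal F(0,0)$ is the infimum of all $\kappa\ge0$ such that $\dist(x,S)\le\kappa f(x)_+$ near $0$, with $\inf\emptyset=+\infty$. Distances in the dual norm are denoted by $\dist_*$. Our object is
\[
\partial^>f(0)=\limsup_{x\to0,\ f(x)>0}\partial f(x),
\]
the set of limits of sequences $v_k\in\partial f(x_k)$ with $x_k\to0$ and $f(x_k)>0$.

\begin{theorem}\label{thm:known}
Let $f\colon\R^n\to\R$ be convex, $f(0)=0$ and $P=\partial f(0)$.
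\begin{enumerate}[label=(\alph*)]
\item \cite{FHKO} $\clm\mathcal F(0,0)=[\dist_*(0,\partial^>f(0))]^{-1}$.
\item \cite{CHPT,ERS,LMY} $\cl\End P\subseteq\partial^>f(0)\subseteq\bd P$.
\item \cite{CHLP,LMY} If $f$ is a maximum of finitely many linear functions, then $\partial^>f(0)=\End P$.
\end{enumerate}
\end{theorem}

We also use the standard rule for maxima \cite[Theorem 10.31]{RW}. If $a$ ranges over a compact set and $f_a(x)$, $\nabla f_a(x)$ are continuous in $(a,x)$, then the subdifferential of $\max_af_a$ at $x$ is the convex hull of the gradients of the functions attaining the maximum. For a finite $\mathcal C^1$ system, it follows that $P$ is a polytope and that
\begin{equation}\label{eq:finite}
\partial^>f(0)=\bigcup_D\conv\{\nabla f_t(0):t\in D\}.
\end{equation}
Here $D$ runs over the sets that equal $\{t:f_t(x_k)=f(x_k)\}$ along some sequence $x_k\to0$ with $f(x_k)>0$.

\section{Main results}\label{sec:main}

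Throughout this section, $P\subset\R^n$ is a nonempty compact convex set and $C=\conv(P\cup\{0\})$. The conditions on a candidate set $K$ are stated through its complement $O=C\setminus K$.

\begin{definition}\label{def:comp}
A closed set $K\subseteq P\cap\bd C$ is \emph{compatible} with $P$ if there is a closed convex cone $N\supseteq C$ such that, with
\[
W=N\cap(-N),\qquad B=C\cap W,\qquad H_u=W+(0,\infty)u,
\]
the following conditions hold:
\begin{enumerate}[label=(C\arabic*)]
\item $O$ is open relative to $N$;
\item $B\cup(O\cap H_u)$ is convex for every $u\in N\setminus W$;
\item $\intt_WB\subseteq O$, or $O\cap H_u=\emptyset$ for some $u\in N\setminus W$.
\end{enumerate}
It is \emph{strongly compatible} if $N$ can be chosen so that (C1), (C2) and $\intt_WB\subseteq O$ hold.
\end{definition}

If $0\notin K$, which is the calm case, then (C1) forces $N=\cone C$, so no choice is involved.

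We begin by expressing the outer limit through feasible points. Testing error bounds by comparing normal cones with subdifferentials is classical \cite{LP,BD,Hu}. The next lemma applies this idea to the whole set $\partial^>f(0)$, using Minty's parametrization \cite{Minty}.

\begin{lemma}\label{lem:feas}
Let $f$ be convex with $f(0)=0$ and $\partial f(0)=P$. Then $\partial^>f(0)\subseteq\bd C$ and
\[
\partial^>f(0)=C\cap\limsup_{y\to0,\ y\in S}\big(N_S(y)\setminus\partial f_+(y)\big),
\]
where $y=0$ is allowed.
\end{lemma}

\begin{proof}
Replacing $f$ by $f_+$ changes neither side. So assume $f\ge0$ and $\partial f(0)=C$. Both sides then lie in $C$, and $\partial f(y)\subseteq N_S(y)$ for $y\in S$. The maps
\[
z\mapsto(\prox_fz,\ z-\prox_fz),\qquad z\mapsto(\proj_Sz,\ z-\proj_Sz)
\]
are homeomorphisms of $\R^n$ onto the graphs of $\partial f$ and $N_S$, with inverse $(x,v)\mapsto x+v$. Both send each $v\in C$ to $(0,v)$.

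Let $\Omega=\{y+v:y\in S,\ v\in\partial f(y)\}$. Then $z\notin\Omega$ is equivalent to $f(\prox_fz)>0$, and also to $z-\proj_Sz\notin\partial f(\proj_Sz)$. Hence both sides equal $C\cap\cl(\R^n\setminus\Omega)$. This set misses $\intt C$ because $C\subseteq\Omega$.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $f$ be convex with $f(0)=0$ and $\partial f(0)=P$. Then $K=\partial^>f(0)$ is compatible with $P$, with $N=N_S(0)$. If $f$ comes from a finite system of real-analytic convex functions, then $K$ is strongly compatible, with the same cone.
\end{proposition}

\begin{proof}
The set $K$ is closed and lies in $P\cap\bd C$. We have $W=S^\perp$. Therefore $N_S(y)+W=N_S(y)$ and $B\subseteq\partial f_+(y)$ for every $y\in S$. By Lemma~\ref{lem:feas}, a point $v\in C$ lies in $O$ if and only if it has an open neighborhood $V$ such that
\begin{equation}\label{eq:good}
N_S(y)\cap V\subseteq\partial f_+(y)\quad\text{for all }y\in S\text{ near }0.
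\end{equation}

\step{Condition (C1).} Let $v\in O$. Taking $y=0$ in \eqref{eq:good} gives $N\cap V\subseteq C$. The same $V$ serves for every point of $N\cap V$, so $N\cap V\subseteq O$.

\step{Condition (C2).} Let $v=\lambda v_1+(1-\lambda)v_2$, where $0<\lambda<1$, $v_1\in O\cap H_u$ and $v_2\in B\cup(O\cap H_u)$. Then $v\in C\cap H_u$, and $v_i\in W+\tau_iv$ with $\tau_i\ge0$ and $\lambda\tau_1+(1-\lambda)\tau_2=1$. Take $y\in S$ near $0$ and $z\in N_S(y)$ near $v$. The point $z_i=v_i+\tau_i(z-v)$ lies in $W+\tau_iz\subseteq N_S(y)$ and is near $v_i$. So $z_i\in\partial f_+(y)$, by \eqref{eq:good} if $\tau_i>0$, and because $z_i\in B$ if $\tau_i=0$. Thus $z=\lambda z_1+(1-\lambda)z_2\in\partial f_+(y)$, and $v\in O$.

\smallskip
For the remaining claims, suppose that $w\in K\cap\intt_WB$. Choose $y_k\to0$ in $S$ and $z_k\to w$ with $z_k\in N_S(y_k)\setminus\partial f_+(y_k)$.

\step{Condition (C3).} Write $z_k=w_k+\tau_ku_k$ with $w_k\in W$, $u_k\perp W$, $|u_k|=1$ and $\tau_k>0$. This is possible for large $k$, since $z_k\notin B$. Then $w_k\to w$, $\tau_k\to0$ and $u_k\in N_S(y_k)$. Along a subsequence, $u_k\to u\in N\setminus W$. We show that $O\cap H_u=\emptyset$.

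Otherwise, take $w_0+\tau u\in O$ with $w_0\in W$ and $\tau>0$. By \eqref{eq:good}, $w_0+\tau u_k\in\partial f_+(y_k)$ for large $k$. With $\theta_k=\tau_k/\tau\to0$, we have
\[
z_k=\theta_k(w_0+\tau u_k)+(1-\theta_k)w_k',\qquad w_k'\in W,\quad w_k'\to w.
\]
Eventually $w_k'\in B$, so $z_k\in\partial f_+(y_k)$, a contradiction.

\step{Analytic systems.} We show that $w$ cannot exist. The set $S$ has nonempty interior in its span $W^\perp$, so an analytic function vanishing on $S$ vanishes on $W^\perp$. Let $T_1$ index the constraints that do not vanish identically on $S$. Then $S=\{x\in W^\perp:f_t(x)\le0,\ t\in T_1\}$. By averaging, some $\hat y\in S$ satisfies $f_t(\hat y)<0$ for all $t\in T_1$. The normal cone formula under the Slater condition, applied in $W^\perp$, gives
\[
z_k=w_k+\sum_{t\in T_1,\ f_t(y_k)=0}\lambda_{kt}\nabla f_t(y_k),\qquad w_k\in W,\quad\lambda_{kt}\ge0.
\]
By convexity, $z_k\cdot(\hat y-y_k)\le\sum_t\lambda_{kt}f_t(\hat y)$. The left side tends to $w\cdot\hat y=0$. Hence $\lambda_{kt}\to0$ and $w_k\to w$. Eventually $w_k/(1-\sum_t\lambda_{kt})\in B$, so $z_k\in\partial f_+(y_k)$, again a contradiction.
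\end{proof}

To prepare the converse, fix a compatible set $K$ and its cone $N$. Let $\pi$ be the orthogonal projection onto $L=W^\perp$. Since $N\cap L$ is pointed, there is $e\in L$ with
\[
e\cdot a\ge|\pi a|\qquad(a\in N).
\]
In particular, $B=\{a\in C:e\cdot a=0\}$. By (C1), the set $N\setminus O$ is closed. Put $K^*=(K\cap\bd N)\setminus W$.

\begin{lemma}\label{lem:dec}
\begin{enumerate}[label=(\alph*)]
\item $K=\big(C\cap\cl(N\setminus C)\big)\cup\cl K^*$.
\item If $P$ is a polytope, the cone in Definition~\ref{def:comp} can be taken to be $W+\cone C$ or $\R^n$. The first choice preserves strong compatibility.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The right side lies in $C\cap(N\setminus O)=K$. Conversely, $K\cap\intt N\subseteq\cl(N\setminus C)$ because $K\subseteq\bd C$. This settles the points of $K\setminus W$. Points of $B\setminus\intt_WB$ also lie in $\cl(N\setminus C)$. Finally, if $w\in K\cap\intt_WB$, then (C3) gives a half-space $H_u\subseteq(N\setminus C)\cup(K\setminus W)$, and $w\in\cl H_u$.

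(b) The cone $N'=W+\cone C\subseteq N$ has lineality space $W$. It inherits (C1), (C2) and, when valid, the inclusion $\intt_WB\subseteq O$. It remains to treat (C3) when $N'\ne N$. If $N'\ne W$, take a segment from $N'\setminus W$ to $N\setminus N'$. It avoids $W$, and its last point $u$ in $N'$ satisfies $H_u\subseteq\cl(N\setminus N')\subseteq N\setminus O$. So (C3) holds for $N'$. If $N'=W$, then $C\subseteq W\subseteq\cl(N\setminus C)$. Hence $O=\emptyset$ and $\intt C=\emptyset$, and the cone $\R^n$ works.
\end{proof}

We shall produce $K^*$ from simple pieces.

\begin{definition}
A \emph{cap} is a pair $(M,h)$, where $M$ is a closed convex cone with $W\subseteq M\subseteq\bd N$ and $h$ is an affine function, such that
\[
h(a)\le e\cdot a\ \text{ on }C,\qquad h\le0\ \text{ on }O\cap M,\qquad\Gamma:=M\cap\{h>0\}\ne\emptyset.
\]
\end{definition}

For a cap we even have $h<0$ on $O\cap M$. Indeed, by (C1), a zero of $h$ there would be a local, hence global, maximizer of $h$ on $M$.

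Also, every convex cone $M\subseteq\bd N$ admits a unit vector $d$ with
\begin{equation}\label{eq:d}
d\cdot a\le0\ \text{ on }N,\qquad d\cdot a=0\ \text{ on }M.
\end{equation}
To find it, separate $M$ from $\intt N$, or take $d\perp N$ if $\intt N=\emptyset$. Necessarily $d\in L$.

\begin{lemma}\label{lem:caps}
\begin{enumerate}[label=(\alph*)]
\item There are at most countably many caps $(M_j,h_j)$ with $K^*\subseteq\cl\bigcup_j\Gamma_j$.
\item Suppose that $P$ is a polytope, $N$ is polyhedral and $K$ is a finite union of polytopes. Then finitely many caps with polyhedral $M_j$ suffice. Moreover, each $v\in K^*$ satisfies $H_v\subseteq M_j$ and $v\in\cl(H_v\cap\{h_j>0\})$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $v\in K^*$ there is an affine function $h$ with
\begin{equation}\label{eq:sep}
h\le0\ \text{ on }B\cup(O\cap H_v),\qquad v\in\cl(H_v\cap\{h>0\}).
\end{equation}
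If $O\cap H_v=\emptyset$, take $h(a)=e\cdot a$. Otherwise, (C1) and (C2) show that $O\cap H_v$ is an open convex subset of $W+\R v$ whose closure contains $B$. Separating it from $v$ gives $h$.

(a) For $\varepsilon>0$, the function $h-\varepsilon$ is negative on $B$. By compactness, a positive multiple of it is at most $e\cdot a$ on $C$. For small $\varepsilon$, this multiple forms a cap with $M=W+[0,\infty)v$. Thus the union of the sets $\Gamma$ over all caps has $K^*$ in its closure. By separability, a countable subfamily has the same closure.

(b) Fix a finite family $\mathcal A$ of affine functions, stable under change of sign and containing $a\mapsto e\cdot a$, whose signs determine membership in $O$. The boundary of $O\cap H_v$ in $W+\R v$ is covered by the zero sets of those members of $\mathcal A$ that are nonconstant on this subspace. So $O\cap H_v$, if nonempty, is the interior of a polyhedron whose facets lie in these zero sets. Hence $h$ in \eqref{eq:sep} can be chosen in $\mathcal A$.

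For $h\in\mathcal A$ with $h\le0$ on $B$, put
\[
Z_h=\bd N\setminus\big(W+(0,\infty)(O\cap\{h>0\})\big).
\]
The removed set is semilinear and open relative to $N$. So $Z_h$ is closed, semilinear, and invariant under positive dilations and translations by $W$. It is therefore a finite union of polyhedral cones $M\supseteq W$, and $h\le0$ on each $O\cap M$. Checking the vertices of $C$ shows that a positive multiple of $h$ is at most $e\cdot a$ on $C$. Keeping the pairs with $\Gamma\ne\emptyset$ gives finitely many caps. Finally, \eqref{eq:sep} implies $v\in Z_h$, so one of the cones $M$ contains $H_v$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $P\subset\R^n$ be nonempty, compact and convex, and let $K\subseteq\R^n$.
\begin{enumerate}[label=(\alph*)]
\item There is a convex $f\colon\R^n\to\R$ with $f(0)=0$, $\partial f(0)=P$ and $\partial^>f(0)=K$ if and only if $K$ is compatible with $P$.
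\item Such an $f$ can be taken to be the supremum function of a finite $\mathcal C^1$ convex system if and only if, in addition, $P$ is a polytope and $K$ is a finite union of polytopes. In that case the constraints can be taken of class $\mathcal C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:nec} and \eqref{eq:finite}. For sufficiency, we install one cap near each point of a sequence tending to $0$.

Take the caps of Lemma~\ref{lem:caps}. In case (b), use the cone of Lemma~\ref{lem:dec}(b) and the finite family. List the caps as $(M_k,h_k)$, $k\ge1$, with each one repeated infinitely often. If there are none, omit all sums over $k$ below.

\step{Step 1: Construction.} Let $d_k$ satisfy \eqref{eq:d} for $M_k$, and let $\eta_k(a)$ be the $\ell_1$-distance from $a$ to $M_k$. The function $\eta_k$ is sublinear and invariant under translations by $W$, and $\eta_k(a)\le\sqrt n\,e\cdot a$ on $N$.

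The map $\Phi(x)=x+|x|^2e$ has derivative $I$ at $0$. Choose distinct points $x_k\to0$ with $D\Phi(x_k)$ invertible and $\Phi(x_k)=s_kd_k$, $s_k>0$. Surround them by pairwise disjoint balls $U_k$ of radius at most $|x_k|/2$. Choose first $\varepsilon_k$ and then $\delta_k$, nonnegative $\mathcal C^\infty$ functions supported in $U_k$, such that:
\begin{itemize}
\item each is a positive constant near $x_k$;
\item their derivatives of orders $0,\dots,k+1$ have norm at most $2^{-k}/n$;
\item $|\Phi(x)-s_kd_k|+\delta_k(x)|\nabla h_k|<\varepsilon_k(x)$ whenever $\delta_k(x)>0$.
\end{itemize}
For $a\in N$ define
\[
g_a(x)=a\cdot\Phi(x)-\sum_k\varepsilon_k(x)\eta_k(a),\qquad
f_a(x)=g_a(x)-\sum_k\delta_k(x)h_k(a)_+.
\]
Both are concave in $a$, and $g_a$ is positively homogeneous in $a$.

The Hessian of $a\cdot\Phi$ is $2(e\cdot a)I$, and $h_k(a)_+\le e\cdot a$ on $C$. Hence the derivative bounds make $g_a$ for $a\in N$, and $f_a$ for $a\in C$, convex $\mathcal C^\infty$ functions. They vanish at $0$ and have gradient $a$ there. On $C\times\R^n$, both $f_a(x)$ and $\nabla f_a(x)$ are jointly continuous.

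Let $S=\{x:g_a(x)\le0\text{ for all }a\in N\}$. Let $\varphi\ge0$ be a $\mathcal C^1$ convex function with zero set $S$, for instance the squared Euclidean distance to $S$. Put
\[
G=\varphi+\max_{a\in C}f_a,\qquad Y(x)=\operatorname*{argmax}_{a\in C}f_a(x).
\]
Since $f_0=0$ and $f_a\le g_a$, the convex function $G$ is nonnegative and has zero set $S$. Also $\partial G(0)=C$, and each $Y(x)$ is convex.

\step{Step 2: $Y(x)\subseteq K$ for $x\notin S$.} Suppose $v\in Y(x)\cap O$. By (C1) and concavity, $v$ maximizes $a\mapsto f_a(x)$ over all of $N$.

If $\delta_k(x)>0$ for some $k$, let $v'$ be an $\ell_1$-nearest point to $v$ in $M_k$. Then $(v'-v)\cdot d_k\ge0$ and $|v'-v|\le\eta_k(v)$, so
\[
0\ge f_{v'}(x)-f_v(x)\ge\eta_k(v)\big(\varepsilon_k(x)-|\Phi(x)-s_kd_k|-\delta_k(x)|\nabla h_k|\big).
\]
This forces $v\in M_k$, and therefore $h_k(v)<0$.

Whether or not such a $k$ exists, we conclude that $f_a(x)=g_a(x)$ for $a$ near $v$. So the concave homogeneous function $a\mapsto g_a(x)$ attains its maximum over $N$ at $v$. That maximum must be $0$, which means $x\in S$.

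As $x\to0$, we have $\nabla\varphi(x)+\nabla f_a(x)\to a$ uniformly on $C$. Thus $\partial G(x)$ lies within $o(1)$ of the convex set $Y(x)$, and $\partial^>G(0)\subseteq K$.

\step{Step 3: $K\subseteq\partial^>G(0)$.} Since $g_a(x)\ge a\cdot x$, we have $N\subseteq N_S(0)$. Lemma~\ref{lem:feas} with $y=0$ gives $C\cap\cl(N\setminus C)\subseteq\partial^>G(0)$.

Next, $g_a(x_k)=s_k\,a\cdot d_k-\varepsilon_k(x_k)\eta_k(a)$ is nonpositive on $N$ and vanishes exactly on $M_k$. So $x_k\in S$ and $Y(x_k)=C\cap M_k\cap\{h_k\le0\}$. With $\Lambda_k=D\Phi(x_k)^\top$, we have $\nabla g_a(x_k)=\nabla f_a(x_k)=\Lambda_ka$. Consequently,
\[
\Lambda_kM_k\subseteq N_S(x_k),\qquad\partial G(x_k)=\Lambda_kY(x_k),\qquad\Lambda_k\Gamma_k\subseteq N_S(x_k)\setminus\partial G(x_k).
\]
Each cap recurs infinitely often and $\Lambda_k\to I$. Hence the closed outer limit in Lemma~\ref{lem:feas} contains every $\Gamma_k$, and so it contains $\cl K^*$. Lemma~\ref{lem:dec}(a) completes this step.

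\step{Step 4: The subdifferential $P$.} Let $f=\varphi+\max_{a\in P}f_a$, so that $\partial f(0)=P$. Since $K\subseteq P$, Step 2 gives $f=G$ outside $S$, while $f\le G=0$ on $S$. Thus $f_+=G$ and $\partial^>f(0)=K$. This proves (a).

\step{Step 5: Finitely many smooth constraints.} In case (b), there are only finitely many distinct functions $\eta_k$ and $(h_k)_+$, and they are piecewise affine. Subdivide $C$ and $P$ into polytopes on which all of them are affine, with vertex sets $V_C$ and $V_P$. The form of $N$ gives $S=\{x\in L:g_a(x)\le0,\ a\in V_C\}$. So we may take
\[
\varphi(x)=|x-\pi x|^2+\sum_{a\in V_C}\chi(g_a(x)),
\]
where $\chi\ge0$ is convex, nondecreasing, $\mathcal C^\infty$, and zero exactly on $(-\infty,0]$. Then $f=\max_{a\in V_P}(\varphi+f_a)$, as required.
\end{proof}

For analytic data, bump functions are unavailable. We replace them by polynomials that are positive only in thin horns ending at the origin.

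\begin{theorem}\label{thm:analytic}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some finite real-analytic convex system has $\partial f(0)=P$ and $\partial^>f(0)=K$.
\item Some finite system of convex polynomials has $\partial f(0)=P$ and $\partial^>f(0)=K$.
\item $P$ is a polytope, and $K$ is a finite union of polytopes that is strongly compatible with $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Proposition~\ref{prop:nec} and \eqref{eq:finite}. Assume (c). Take $N=W+\cone C$ and the caps $(M_j,h_j)$ of Lemma~\ref{lem:caps}(b).

\step{Step 1: A subdivision of $\bd N$.} If $\intt_WB=\emptyset$, fix $w\in W\setminus\{0\}$ orthogonal to $B$ and define
\[
\mu(a)=\max\{w\cdot z:z\in\cone C,\ \pi z=\pi a\}\qquad(a\in N).
\]
This maximum is finite because $W\cap\cone C=\cone B$. The function $\mu$ is piecewise linear, $W$-invariant and zero on $W$.

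Choose vectors $l_1,\dots,l_r$ spanning $L$ such that $N$, every $M_j$, and $W+(0,\infty)O$ are unions of relatively open cells of the hyperplane arrangement $\{l_i\cdot a=0\}$. If $\mu$ has been defined, also require it to be linear on each closed cell in $N$. Let $\Sigma$ be the family of closed cells $\sigma\subseteq\bd N$ other than $W$. We claim that each $\sigma\in\Sigma$ contains a polytope $Q_\sigma$ with
\begin{equation}\label{eq:Q}
B\cup(O\cap\sigma)\subseteq Q_\sigma\subseteq C,\qquad W+\cone Q_\sigma=\sigma,\qquad K\cap\ri\sigma\subseteq\cl(\sigma\setminus Q_\sigma).
\end{equation}

\step{Case $O\cap\ri\sigma\ne\emptyset$.} Let $Q_\sigma$ be the part of $C\cap\sigma$ on which $h_j\le0$ for all $j$ with $M_j\supseteq\sigma$. The first property follows from the definition of a cap. The second holds because $W+(0,\infty)O$ contains $\ri\sigma$ and $W+\cone Q_\sigma$ is closed. The third follows from Lemma~\ref{lem:caps}(b), since a cone $M_j$ that meets $\ri\sigma$ contains $\sigma$.

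\step{Case $O\cap\ri\sigma=\emptyset$.} By (C1), $O$ misses $\sigma\supseteq W$. Strong compatibility then gives $\intt_WB=\emptyset$. Let $Q_\sigma=\{a\in C\cap\sigma:w\cdot a=\mu(a)\}$. It contains $B$. For each $a\in\sigma$, it contains a positive multiple of a maximizer defining $\mu(a)$, which gives the second property. It meets each line parallel to $w$ at most once, which gives the third.

\step{Step 2: Construction.} Put $\eta(a)=\sum_i|l_i\cdot a|$. For $\sigma\in\Sigma$, let $p_\sigma=\sum_i\epsilon_il_i$, where $\epsilon_i\in\{0,\pm1\}$ is the sign of $l_i\cdot a$ on $\ri\sigma$. The function $\eta(a)-a\cdot p_\sigma$ is polyhedral, nonnegative, and zero exactly on $\sigma$. By Hoffman's lemma \cite{Hoffman}, it is at least a positive multiple of the distance to $\sigma$.

Let $d_\sigma$ satisfy \eqref{eq:d} for $\sigma$. Let $\psi_\sigma$ be a positive multiple of the $\ell_1$-distance to $Q_\sigma$, small enough that $\psi_\sigma(a)\le e\cdot a$ at the vertices of $C$, and hence on $C$. With $\Phi$ as before, define
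\[
z_\sigma(x)=\Phi(x)-|x|^4p_\sigma,\qquad
\delta_\sigma(x)=|x|^4\Big[(d_\sigma\cdot z_\sigma)^9-|z_\sigma-(d_\sigma\cdot z_\sigma)d_\sigma|^2\Big].
\]
The polynomial $\delta_\sigma$ has degree at most $40$ and is $O(|x|^6)$ at $0$. As $x\to0$ with $\delta_\sigma(x)>0$,
\begin{equation}\label{eq:horn}
\Phi(x)=s\,d_\sigma+|x|^4p_\sigma+O(|x|^{9/2}),\qquad s=d_\sigma\cdot z_\sigma(x)>0.
\end{equation}

The sets $\{\delta_\sigma>0\}$ are pairwise disjoint near $0$. Indeed, if \eqref{eq:horn} holds for $\sigma$ and $\sigma'$ along one sequence, then $d_\sigma=d_{\sigma'}$, and $p_\sigma-p_{\sigma'}$ is parallel to this vector. So $p_\sigma-p_{\sigma'}$ is orthogonal to both cones. Thus $\eta(a)=a\cdot p_{\sigma'}$ on $\sigma$, which gives $\sigma\subseteq\sigma'$. By symmetry, $\sigma=\sigma'$.

Let $\omega(x)=R|x|^{40}$. For $a\in C$ and $\sigma\in\Sigma$, consider the polynomials
\[
q_a(x)=|x-\pi x|^2+a\cdot\Phi(x)+(e\cdot a)\omega(x)-|x|^4\eta(a),\qquad
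q_{a,\sigma}=q_a+\big(e\cdot a-\psi_\sigma(a)\big)\delta_\sigma.
\]
They vanish at $0$ and have gradient $a$ there. On $C$, the coefficients $\eta(a)$ and $e\cdot a-\psi_\sigma(a)$ lie between $0$ and a fixed multiple of $e\cdot a$. The Hessians of $|x|^4$ and $\delta_\sigma$ are $O(|x|^2)$ at $0$ and $O(|x|^{38})$ at infinity. So, for large $R$, the Hessian of $(e\cdot a)(|x|^2+\omega)$ dominates those of the terms containing them, and all these polynomials are convex on $\R^n$.

Let $G$ be their maximum. Then $G\ge q_0\ge0$ and $\partial G(0)=C$. Near $0$, we have $G(x)=|x-\pi x|^2+\max_{a\in C}f_a(x)$, where now
\[
f_a(x)=a\cdot\Phi(x)+(e\cdot a)\omega(x)-|x|^4\eta(a)+\sum_\sigma\delta_\sigma(x)_+\big(e\cdot a-\psi_\sigma(a)\big).
\]
This is a concave function of $a\in\R^n$. Let $Y(x)$ again be its set of maximizers over $C$.

\step{Step 3: $Y(x)\subseteq K$ for small $x$ with $G(x)>0$.} Suppose $v\in Y(x)\cap O$. As before, $v$ maximizes $a\mapsto f_a(x)$ over $N$.

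If all $\delta_\sigma(x)\le0$, this function is positively homogeneous. Its maximum is then $0$. Its restriction $a\mapsto a\cdot x$ to $W$ is thus nonpositive, so $x\in L$ and $G(x)=0$.

If $\delta_\sigma(x)>0$, then \eqref{eq:horn} gives
\[
f_a(x)=s\,a\cdot d_\sigma-|x|^4\big(\eta(a)-a\cdot p_\sigma\big)+\rho(a),
\]
where $\rho$ has Lipschitz constant $O(|x|^{9/2})$. For small $x$, projecting a point of $N\setminus\sigma$ onto $\sigma$ strictly increases this expression. So $v\in O\cap\sigma$. By \eqref{eq:Q}, $\psi_\sigma$ vanishes near $v$ in $\sigma$. Hence $v$ locally, and so globally, maximizes the linear function $a\mapsto f_a(x)+\delta_\sigma(x)\psi_\sigma(a)$ on the cone $\sigma\supseteq W$. Once more $f_v(x)=0$, $x\in L$ and $G(x)=0$.

The gradients of $q_a$ and $q_{a,\sigma}$ tend to $a$ uniformly as $x\to0$, and $Y(x)$ is convex. Therefore $\partial^>G(0)\subseteq K$.

\step{Step 4: $K\subseteq\partial^>G(0)$.} Every zero $x$ of $G$ satisfies $x\in L$ and $a\cdot x\le0$ on $C$. So $N$ lies in the normal cone to $\{G=0\}$ at $0$, and Lemma~\ref{lem:feas} gives $C\cap\cl(N\setminus C)\subseteq\partial^>G(0)$. By Lemma~\ref{lem:dec}(a) and \eqref{eq:Q}, it remains to obtain each $v\in(C\cap\sigma)\setminus Q_\sigma$.

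Take $\alpha\in\partial\psi_\sigma(v)$. By the inverse function theorem, for small $s>0$ the equation
\begin{equation}\label{eq:solve}
z_\sigma(x)+\omega(x)e+\delta_\sigma(x)(e-\alpha)=s\,d_\sigma
\end{equation}
has a solution $x=s\,d_\sigma+O(s^2)$. It satisfies $z_\sigma(x)=s\,d_\sigma+O(s^6)$. So the bracket defining $\delta_\sigma(x)$ equals $s^9+O(s^{12})$, and $\delta_\sigma(x)>0$. Substituting \eqref{eq:solve} yields
\[
f_a(x)=s\,a\cdot d_\sigma-|x|^4\big(\eta(a)-a\cdot p_\sigma\big)+\delta_\sigma(x)\big(\alpha\cdot a-\psi_\sigma(a)\big).
\]
Each of the three terms is maximized over $C$ at $v$. Hence $v\in Y(x)$ and $\nabla q_{v,\sigma}(x)\in\partial G(x)$.

Suppose $G(x)=0$. Then $x\in L$, so $\alpha\in L$ by \eqref{eq:solve}. Also $f_v(x)=0$, that is, $\alpha\cdot v=\psi_\sigma(v)>0$. The subgradient inequality now gives $\alpha\cdot a\le0$ on $Q_\sigma$. Since $\alpha\in L$, the same holds on $W+\cone Q_\sigma=\sigma$, which contradicts $\alpha\cdot v>0$. Thus $G(x)>0$, and letting $s\downarrow0$ gives $v\in\partial^>G(0)$.

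\step{Step 5: The finite system.} Let $f$ be the maximum of the $q_a$ and $q_{a,\sigma}$ over $a\in P$ only. Then $\partial f(0)=P$. Step 3 gives $f_+=G$ near $0$, so $\partial^>f(0)=K$. Only finitely many $a$ are needed, namely the vertices of a subdivision of $P$ on whose cells $\eta$ and all $\psi_\sigma$ are affine.
\end{proof}

The Slater condition is equivalent to $0\notin P$. In that case the answer is particularly short.

\begin{corollary}\label{cor:slater}
Let $0\notin P$. The outer limits of convex functions with $f(0)=0$ and $\partial f(0)=P$ are exactly the closed sets $K$ such that
\[
\End P\subseteq K\subseteq P\cap\bd C\qquad\text{and}\qquad P\cap[1,\infty)K\subseteq K.
\]
If $P$ is a polytope, finite $\mathcal C^1$ systems and finite polynomial systems produce the same sets, namely the finite unions of polytopes among these.
\end{corollary}

\begin{proof}
Here $0\in O$, so $N=\cone P$, $W=B=\{0\}$ and $\intt_WB\subseteq O$. Condition (C2) says that $O$ is star-shaped about $0$, which is the dilation property. Condition (C1) says that $C\cap\cl(N\setminus C)\subseteq K$, and this implies $\End P\subseteq K$.

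Conversely, let $z_k\in N\setminus C$ converge to $z\in C$. Write $z_k=\lambda_kv_k$ with $v_k\in\End P$ and $\lambda_k>1$. The $\lambda_k$ are bounded because $0\notin P$. So $z=\lambda v$ with $v\in K$ and $\lambda\ge1$. Then $z\in P$, and the dilation property gives $z\in K$. Now apply Theorems~\ref{thm:smooth} and~\ref{thm:analytic}.
\end{proof}

The characterizations also determine all the values that the calmness modulus can take.

\begin{corollary}\label{cor:moduli}
Fix a norm and a polytope $P\ne\{0\}$, and put $\kappa_0=[\dist_*(0,\End P)]^{-1}$. The calmness moduli of convex systems with $\partial f(0)=P$ form the following set, and each value is attained by a finite polynomial system:
\begin{enumerate}[label=(\alph*)]
\item $\{\kappa_0\}$, if $0\in\intt P$;
\item the closed interval from $\kappa_0$ to $[\dist_*(0,P\cap\bd C)]^{-1}$, if $0\notin P$;
\item $\{\kappa_0,+\infty\}$, if $0\in\bd P$ and $\cone P$ is a subspace or a half-space of $\R^n$;
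\item $[\kappa_0,+\infty]$ in all other cases.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the lower bound $\kappa_0$ follow from Theorem~\ref{thm:known}, and the upper bound in (b) follows from Lemma~\ref{lem:feas}. Applying Proposition~\ref{prop:nec} to a linear system shows that $K_0=\End P$ is strongly compatible, with $N=\cone P$. If $0\in\bd P$, then $K=\bd P$ is strongly compatible with the cone $\R^n$, and it gives $+\infty$.

In case (c), we have $\bd N\subseteq W$. A finite modulus forces the cone to be $N$, and then $K^*=\emptyset$. Lemma~\ref{lem:dec}(a) gives $K=C\cap\cl(N\setminus C)=K_0$.

In case (d), choose $u\in\bd N\setminus W$. In case (b), choose $u\in P\cap\bd C$ of least dual norm. If this point lies in $K_0$, there is nothing to prove. Otherwise it lies in $\bd N$, since $\bd C\cap\intt N\subseteq K_0$. In both cases put
\[
K_\tau=K_0\cup\{a\in C\cap H_u:e\cdot a\ge\tau\},\qquad 0<\tau\le\tau_1:=\max_{a\in C\cap H_u}e\cdot a,
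\]
with $\tau\ge e\cdot u$ in case (b). These sets are strongly compatible, because only one of the convex sets in (C2) changes, and it is intersected with a half-space containing $B$.

The distance from $0$ to the added polytope is convex and lower semicontinuous in $\tau$, hence continuous. We have $K_{\tau_1}=K_0$. In case (b), $u\in K_{e\cdot u}$. In case (d), $\dist_*(0,K_\tau)\to0$ as $\tau\downarrow0$. The intermediate value theorem and Theorem~\ref{thm:analytic} finish the proof.
\end{proof}

\subsection{Illustrative examples}

\step{An impossible isolated point.} The example of \cite[Section 3.1]{Camacho} is
\[
f_1=x_1,\qquad f_2=\tfrac12x_1+2x_2^2,\qquad f_3=\tfrac13x_1+x_2^2,\qquad f_4=x_1+x_2.
\]
With the index sets selected there, the proposed outer limit is $[(1,0),(1,1)]\cup\{(\frac12,0)\}$. By Corollary~\ref{cor:slater}, no convex function has this outer limit, since the segment $[(\frac12,0),(1,0)]$ would have to be included. In the example, that segment arises at the points $(4s^2,-s)$, $s\downarrow0$.

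The Euclidean modulus $2$ found there is unaffected, but the formula of \cite[Theorem 3.5]{Camacho} does not hold in general. For $f_1=x_1$ and $f_2=\frac12x_1+x_2^4$, both Hessians vanish at $0$ and the formula gives $1$. The points $(0,s)$ show that $(\frac12,0)\in\partial^>f(0)$, so the modulus is $2$. None of our proofs uses that formula.

\step{Dilations do not suffice without the Slater condition.} Let $P=[-1,1]\times[0,1]\times\{0\}\subset\R^3$ and
\[
K=\End P\cup\{(0,t,0):\tfrac12\le t\le1\}.
\]
This set is closed and connected, lies between the bounds of Theorem~\ref{thm:known}(b), and has the dilation property. Since $0\notin K$, the cone must be $N=\R\times[0,\infty)\times\{0\}$. For $u=(0,1,0)$, the set $O\cap H_u$ is a rectangle with a slit, so (C2) fails. Hence $K$ is not the outer limit of any convex function with subdifferential $P$.

\step{Smooth but not analytic.} Let $P=\conv\{(0,0),(1,0),(0,1)\}$, and let $K$ be $\bd P$ with the open segment $(0,\frac12)\times\{0\}$ removed. The cone $N=[0,\infty)^2$ satisfies (C1) and (C2), and $O$ misses $H_{(0,1)}$. So $K$ is the outer limit of a finite $\mathcal C^\infty$ convex system.

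For any cone, (C1) at $(\frac14,0)$ forces $N\subseteq\{a_2\ge0\}$. Thus $W$ is $\{0\}$ or the first axis, and $\intt_WB$ is $\{0\}$ or $(0,1)\times\{0\}$. Neither set lies in $O$. By Theorem~\ref{thm:analytic}, no finite analytic convex system with subdifferential $P$ has this outer limit.

\section{Conclusion}\label{sec:concl}

Conditions (C1)--(C3) are the only restrictions that convexity places on the outer limit of subdifferentials. Finitely many smooth constraints add only polyhedrality, and analyticity adds the inclusion $\intt_WB\subseteq O$. Our constructions leave the number of constraints free, and the polynomial one has degree at most $40$. It remains open which sets are produced by convex quadratic systems, and how many constraints a given set requires.

\section*{Declarations}

No data were used in this work.

\end{document}
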